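# Gradient-Free Dual Optimization under Functional Constraints: Quadratic Data, Sublinear Work, and Exact Dimension Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a convex stochastic program on the $d$-dimensional Euclidean unit ball with a fixed number of functional constraints and a Slater point at the origin. We ask how many function values are needed to compute an $\varepsilon$-optimal Lagrange multiplier or the optimal value. Existing gradient-free bounds are at least linear in $d$. We show that this is avoidable when the expected objective and constraints are quadratic, and we find the exact exponent.

For fixed $\varepsilon$ outside a sequence of thresholds tending to zero, the optimal number of calls is $\Theta(d^{k/(k+1)})$ as $d\to\infty$. Here $k$ is the least degree of mixed moments of the data that determine the answer to accuracy $\varepsilon$. The upper bound uses $k+1$ rounds of paired vector queries with Lipschitz sample paths. The lower bound allows exact values and unlimited adaptivity. For the normalized unregularized problem, $k=\Theta(\varepsilon^{-1/2})$, which is the order of the accelerated sequential depth.

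In contrast, a primal solution needs $\Omega(d)$ calls even for affine data. For general smooth data in the paired-second-moment class, with queries in a bounded ball, both dual tasks need $\Omega(d/\varepsilon^2)$ calls once $d\gtrsim\log(1/\varepsilon)$.

**Keywords:** zeroth-order oracle; functional constraints; dual optimization; oracle lower bounds; sublinear complexity; moment problem.

## 1 Introduction

We study the dual side of the program

$$\min_{\|x\|_2\le1}\ \underbrace{f_0(x):=\mathbb E[F_0(x,\xi)]}_{\text{objective}}\quad\text{subject to}\quad\underbrace{f_i(x):=\mathbb E[F_i(x,\xi)]\le0}_{\text{functional constraints}},\qquad i=1,\dots,m,\tag{1}$$

where $x\in\mathbb R^d$ and only values of $F=(F_0,\dots,F_m)$ are observed. The required output is a multiplier or the optimal value. Its size does not grow with $d$.

Abronin, Gasnikov, and Dvinskikh [Abronin et al., 2026a] solve (1) with $\widetilde{\mathcal O}(d/\varepsilon^2)$ paired vector queries, in $\mathcal O(\varepsilon^{-1/2})$ rounds for smooth data; see also [Abronin et al., 2026b]. For small $m$ they give a dual cutting-plane route and stress that dual optimization differs from primal recovery. Each cut still solves a $d$-dimensional inner problem, so the work remains linear in $d$. Their lower bounds concern a primal output, as do the other bounds for value oracles known to us [Duchi et al., 2015, Zhang et al., 2026, Wu et al., 2026, Dorn et al., 2026]. This leaves open whether the dual problem itself needs the factor $d$.

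For general smooth data it does (Proposition 2). For quadratic expectations, which include the smooth test problem of [Abronin et al., 2026a], it does not. At each fixed accuracy outside a sequence of thresholds, the optimal dimension exponent is one of

$$0,\quad \tfrac12,\quad \tfrac23,\quad \tfrac34,\quad\dots,$$

and a dimension-free moment problem decides which one (Theorems 1 and 2). For the normalized unregularized problem the exponent is $1-\Theta(\sqrt\varepsilon)$. Thus its distance from one is of the order of the inverse accelerated depth.

The closest earlier result is that of Kong and Valiant [Kong, Valiant, 2018]. They estimate the optimal least-squares error from sublinearly many independent samples by estimating moments and approximating a resolvent by polynomials. Our upper bound transfers this idea to paired queries and constraints. Their sampling model has no chosen queries, which are the main difficulty in our lower bound. Exponents of this kind also occur in matrix sketching [Li et al., 2014] and for Forrelation with bit queries [Aaronson, Ambainis, 2018, Bansal, Sinha, 2021, Sherstov et al., 2021]. Our chained estimator resembles the successive sparsification of [Bravyi et al., 2021].

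The lower bound uses two known devices: moment matching [Lepski et al., 1999] and the removal of adaptivity by rotation invariance, used for vector-matrix-vector queries in [Needell et al., 2022]. The main new step is Lemma 7. It shows that programs with equal mixed moments, once embedded with a small random perturbation, are indistinguishable on subspaces up to the sharp dimension.

## 2 Problem class, dual criteria, and oracle model

Fix $m\ge1$, $B,\rho\in(0,1]$, $\mu\ge0$, $M\ge2$, and $\sigma\ge0$. The symbols $c,C$ denote positive constants that depend only on these parameters and on the task. A subscript in $\mathcal O_\varepsilon$, $\Omega_\varepsilon$, or $\Theta_\varepsilon$ also permits dependence on $\varepsilon$ and $k$. Unmarked norms are Euclidean or operator norms.

### 2.1 Standing assumptions

**Assumption 1** (Quadratic expectations)**.** For $i=0,\dots,m$,

$$f_i(x)=\tfrac12x^\top H_ix+b_i^\top x+c_i,\qquad 0\preceq H_i\preceq I,\qquad\|b_i\|\le B.$$

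Moreover, $c_0=0$ and $-1\le c_i\le-\rho$ for $i\ge1$.

We call $P=(H_i,b_i,c_i)_{i=0}^m$ a *program*. Let $\mathcal P_d$ be the set of programs of dimension $d$, and let $\mathcal P=\bigcup_d\mathcal P_d$.

**Assumption 2** (Paired vector oracle)**.** A paired query at two points of the unit ball returns $F$ at both points on one fresh sample $\xi$, and costs two vector calls. Every $F_i(\cdot,\xi)$ is $M$-Lipschitz on the ball, and $\operatorname{Var}F_i(0,\xi)\le\sigma^2$ for $i\ge1$.

The sample paths need not be quadratic or convex. The *exact oracle* $F=f$ satisfies Assumption 2. Our lower bounds for quadratic data use the exact oracle and allow queries anywhere in $\mathbb R^d$.

### 2.2 Dual tasks

Set $R=1+1/\rho$ and $Y_R=\{y\in\mathbb R_+^m:\|y\|_1\le R\}$. The dual function with regularization $\mu$ is

$$q_P(y):=\min_{\|x\|\le1}\Big\{f_0(x)+\sum_{i=1}^my_if_i(x)+\frac\mu2\|x\|^2\Big\},\qquad y\in Y_R.$$

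The Slater point $0$ bounds the $\ell_1$ norm of an optimal multiplier by $B/\rho$. Hence $q_P^\star:=\max_{Y_R}q_P$ is the optimal value of the regularized problem, and of (1) when $\mu=0$.

**Definition 1** (Dual task)**.** A dual task consists of a compact convex set $\mathcal A$ in a Euclidean space and a loss $\ell:\mathcal A\times\mathcal P\to[0,\ell_{\max}]$. The loss is convex and continuous in its first argument, has $\min_a\ell(a,P)=0$, and satisfies

$$|\ell(a,P)-\ell(a,P')|\le2\|q_P-q_{P'}\|_\infty.\tag{2}$$

We use three examples:

- the *multiplier task*, with $\mathcal A=Y_R$ and $\ell=q_P^\star-q_P(a)$;
- the *value task*, with $\mathcal A=[-1,0]$ and $\ell=|a-q_P^\star|$;
- the *evaluation task*, with $\mathcal A=[-1,0]$ and $\ell=|a-q_P(0)|$.

The first is the goal of the dual route in [Abronin et al., 2026a, Section 6]. The third is a single dual-function evaluation of the kind made there.

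**Definition 2** (Work)**.** $Q_{\rm vec}(d,\varepsilon)$ is the least worst-case number of vector calls of a randomized method with $\mathbb E\ell(\widehat a,P)\le\varepsilon$ for every $P\in\mathcal P_d$ and every oracle satisfying Assumption 2.

## 3 Mixed moments and accuracy thresholds

### 3.1 Moments control the dual function

Let $\mathsf m_k(P)$ be the vector consisting of $c_1,\dots,c_m$ and all *mixed moments*

$$b_i^\top H_{i_j}\cdots H_{i_1}b_{i_0},\qquad 0\le j\le k,\quad i,i_0,\dots,i_j\in\{0,\dots,m\}.\tag{3}$$

The number $j$ is the *degree*. Put $\Lambda=2(1+R)+\mu$.

**Lemma 1** (Stability of the dual function)**.** *For programs $P,P'$ of any dimensions and every $k\ge0$,*

$$\|q_P-q_{P'}\|_\infty\le\frac{4\Lambda}{(k+2)^2}+C^{k+1}\|\mathsf m_k(P)-\mathsf m_k(P')\|_\infty.$$

### 3.2 Thresholds

**Definition 3** (Moment threshold)**.** The error left by exact knowledge of the moments through degree $k$ is

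$$e_k:=\sup_{P\in\mathcal P}\ \min_{a\in\mathcal A}\ \sup\{\ell(a,P'):P'\in\mathcal P,\ \mathsf m_k(P')=\mathsf m_k(P)\}.$$

The thresholds do not depend on $d$ and are nonincreasing. By Lemma 1 and (2),

$$e_k\le8\Lambda/(k+2)^2.\tag{4}$$

**Lemma 2** (Approximate moments suffice)**.** *If $\varepsilon'>e_k$, there is $\eta>0$ with the following property. For every vector $z$, some $a(z)\in\mathcal A$ satisfies $\ell(a(z),P)\le\varepsilon'$ for all $P\in\mathcal P$ with $\|\mathsf m_k(P)-z\|_\infty\le\eta$.*

**Lemma 3** (A pair with equal moments)**.** *Let $B=1$, $\mu=0$, and $\rho\le1/4$, and consider the multiplier or value task. For every $r\ge1$ there are $P^0,P^1\in\mathcal P_r$ with equal $\mathsf m_{2r-2}$ such that*

$$\max\{\ell(a,P^0),\ell(a,P^1)\}\ge\frac{\rho}{96r^2}\qquad\text{for all }a\in\mathcal A.$$

*Together with (4), this gives $e_k=\Theta((k+2)^{-2})$.*

## 4 A chained two-point method

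Fix $0<\gamma\le1/2$. For $\|x\|\le1/2$ and a unit vector $u$, one paired query gives

$$\Delta_i(x,u):=\frac{F_i(x+\gamma u,\xi)-F_i(x-\gamma u,\xi)}{2\gamma}.$$

Its mean over $\xi$ is exactly $\langle H_ix+b_i,u\rangle$. Define the scalar probes

$$\widehat b_i(u):=\Delta_i(0,u),\qquad\widehat H_i(v,u):=\|v\|\Big[\Delta_i\Big(\frac v{2\|v\|},u\Big)-\Delta_i\Big(-\frac v{2\|v\|},u\Big)\Big],$$

with $\widehat H_i(0,u):=0$. Every occurrence of $\Delta_i$ uses a fresh sample. The means of the probes are $\langle b_i,u\rangle$ and $\langle H_iv,u\rangle$.

**Algorithm 1** Chained two-point moment estimation

**Input:** Degree $k$ and batch size $n$.

1. Estimate $c_1,\dots,c_m$ by averaging $n$ independent values of $F(0,\xi)$.
2. For all moments (3) in parallel, and for $l=0,\dots,j$:
   - Draw fresh independent directions $u_1,\dots,u_n$, uniform on the unit sphere.
   - Set $\pi_s=\widehat b_{i_0}(u_s)$ if $l=0$, and $\pi_s=\widehat H_{i_l}(v_{l-1},u_s)$ otherwise.
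   - If $l<j$, set $v_l=\frac dn\sum_s\pi_su_s$.
   - If $l=j$, record the estimate $\frac dn\sum_s\pi_s\widehat b_i(u_s)$.

**Output:** The vector $\widehat{\mathsf m}$ of all estimates.

When $n\ll d$, each vector $v_l$ is dominated by noise. The output can still be accurate, because only one linear functional of each new error reaches the final mean.

**Lemma 4** (Error of the chain)**.** *Under Assumptions 1 and 2, Algorithm 1 uses $k+1$ rounds and at most $C^{k+1}n$ vector calls, and*

$$\mathbb E\|\widehat{\mathsf m}-\mathsf m_k(P)\|^2\le C^{k+1}\Big(\frac1n+\frac{d^k}{n^{k+1}}\Big).$$

**Theorem 1** (Sublinear dual work)**.** *Under Assumptions 1 and 2, for every dual task, $k\ge0$, and $\varepsilon>e_k$,*

$$Q_{\rm vec}(d,\varepsilon)=\mathcal O_\varepsilon\big(d^{k/(k+1)}\big).$$

*The bound is attained with sequential depth $k+1$.*

## 5 A lower bound for adaptive exact-value methods

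### 5.1 Removing adaptivity

Identify $\mathbb R^n$ with the span of the first $n$ coordinate vectors of $\mathbb R^d$.

**Lemma 5** (Reduction to a fixed subspace)**.** *Let $f$ be a random continuous vector function on $\mathbb R^d$, or on a centered ball. Suppose that $f\circ U$ has the law of $f$ for every orthogonal $U$. Then the transcript of a method making $n\le d$ adaptive exact calls can be simulated in distribution from $f|_{\mathbb R^n}$. The simulation depends only on the method and preserves the norms of the query points.*

### 5.2 Random embedding

Let $P^1,\dots,P^J$ be programs with equal $\mathsf m_{k-1}$, where $k\ge1$, and let $p$ be the sum of their dimensions. Put $A_i=\bigoplus_\alpha H_i^\alpha$. Let $\beta_i^\alpha\in\mathbb R^p$ equal $b_i^\alpha$ in block $\alpha$ and zero elsewhere. The matrices $A_i$ are now common to all hypotheses, and the moments are unchanged.

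Draw the following objects independently:

- a $d\times p$ matrix $Z$ with standard Gaussian entries;
- standard Gaussian vectors $g_i\in\mathbb R^d$;
- symmetric $d\times d$ matrices $G_i$ with density proportional to $e^{-\|G\|_F^2/4}$.

For $0<\tau<1$, define $\widetilde P^\alpha$ by keeping the constants $c_i$ and setting

$$\widetilde H_i=\frac1{1+7\tau}\Big(\frac{ZA_iZ^\top}d+\frac{\tau G_i}{\sqrt d}+3\tau I\Big),\qquad\widetilde b_i=\frac{Z\beta_i^\alpha+\tau Bg_i}{(1+7\tau)\sqrt d}.\tag{5}$$

The law of $\widetilde P^\alpha$ is rotation invariant.

**Lemma 6** (The embedding preserves the task)**.** *Outside an event of probability at most $p(p+1)/(\tau^2d)+Ce^{-cd}$, we have $\widetilde P^\alpha\in\mathcal P_d$ and*

$$\sup_a|\ell(a,\widetilde P^\alpha)-\ell(a,P^\alpha)|\le36(1+R)\tau.$$

**Lemma 7** (Indistinguishable restrictions)**.** *Let $p\le n\le d$, and suppose that $\delta:=\tau^{-1}\sqrt{n/d}\le1/(16(m+1))$. For all $\alpha,\alpha'$, the total variation distance between the laws of the restrictions of $\widetilde P^\alpha$ and $\widetilde P^{\alpha'}$ to $\mathbb R^n$ is at most*

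$$C\Big(e^{-cn}+p\delta^2+\tau^{-2}\sqrt n\,\big(8(m+1)\delta\big)^k\Big).\tag{6}$$

For fixed $\tau$ and $k$, the square of the last term has order $n^{k+1}/d^k$. This is the reciprocal of the main term in Lemma 4.

**Theorem 2** (Matching lower bound)**.** *Under Assumption 1, for every dual task, $k\ge1$, and $0<\varepsilon<e_{k-1}$,*

$$Q_{\rm vec}(d,\varepsilon)=\Omega_\varepsilon\big(d^{k/(k+1)}\big)\qquad(d\to\infty).$$

*The bound holds for randomized methods with the exact oracle and any sequential depth.*

## 6 Dimension exponents and sharpness

### 6.1 Quadratic data

Theorems 1 and 2, together with (4), give the classification.

**Corollary 1** (Exact exponent)**.** *Under Assumptions 1 and 2, fix a dual task and $\varepsilon>0$ with $\varepsilon\notin\{e_0,e_1,\dots\}$. Let $k=\min\{j:e_j<\varepsilon\}$. Then $Q_{\rm vec}(d,\varepsilon)$ is bounded in $d$ if $k=0$, and equals $\Theta_\varepsilon(d^{k/(k+1)})$ if $k\ge1$.*

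The next statement is uniform in the accuracy.

**Corollary 2** (Multiplier and optimal value)**.** *Under Assumptions 1 and 2, let $B=1$, $\mu=0$, and $\rho\le1/4$. For the multiplier and value tasks, all $0<\varepsilon\le c$, and all $d\ge\varepsilon^{-8}$,*

$$\varepsilon^3d^{\,1-C\sqrt\varepsilon}\le Q_{\rm vec}(d,\varepsilon)\le e^{C/\sqrt\varepsilon}\,d^{\,1-c\sqrt\varepsilon}.$$

*In particular, for large $d$, every accuracy $\varepsilon\le1/\log^2d$ requires at least $cd/\log^6d$ exact calls.*

**Corollary 3** (Explicit thresholds)**.** *For the evaluation task with $B\le\mu$,*

$$e_k=\frac{B^2}{4\mu(1+\mu)}\big(\sqrt{1+\mu}-\sqrt\mu\big)^{2k}.$$

*Hence every exponent $k/(k+1)$ occurs on an interval of accuracies.*

For example, take $B=\mu=1$. The work is bounded for $\varepsilon>1/8$. It has order $d^{1/2}$ at $\varepsilon=0.1$, order $d^{2/3}$ at $\varepsilon=0.01$, and order $d^{3/4}$ at $\varepsilon=0.001$.

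### 6.2 Where the factor $d$ is necessary

In this subsection $B=1$, $\mu=0$, and $\rho\le1/4$. The first statement is standard and is included for comparison.

**Proposition 1** (Primal output)**.** *Let $0<\varepsilon<1$. Even for a linear objective and constant constraints, a point of the unit ball with expected objective residual at most $\varepsilon$ requires at least $(1-\varepsilon)^2d-1$ exact calls.*

**Proposition 2** (General smooth data)**.** *Let $f_1(x)=\frac12\|x\|^2-\rho$, and let the other constraints equal $-\rho$. Let $f_0$ range over convex functions with $1$-Lipschitz gradient, $f_0(0)=0$, and $\|\nabla f_0(0)\|\le1$. Restrict queries to a centered ball of fixed radius $D\ge1$. The following bounds hold for both the multiplier and the value task, with constants that may depend on $D$.*

*(i) With exact values and $\varepsilon<\rho/48$, more than $\rho d/(16D^2)$ calls are needed.*

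*(ii) With $F_0(x,\xi)=f_0(x)+\langle\xi,x\rangle$, $\xi\sim N(0,I/d)$, and exact constraints, at least $cd/\varepsilon^2$ paired queries are needed whenever $\varepsilon\le c$ and $d\ge C\log(1/\varepsilon)$.*

The oracle in (ii) belongs to the paired-second-moment class of [Abronin et al., 2026a]. In that class, asking only for a dual output therefore does not improve on the order $d/\varepsilon^2$ of their Mirror–Prox method.

**Table 1.** Dependence of the work on $d$ for small fixed $\varepsilon$, with $B=1$, $\mu=0$, and $\rho\le1/4$.

| Data | Output | Dimension exponent | Source |
|---|---|---|---|
| Affine or quadratic | Primal point | at least $1$ | Proposition 1 |
| Smooth convex | Multiplier or value | at least $1$ | Proposition 2 |
| Quadratic | Multiplier or value | $k/(k+1)$ away from thresholds, with $k=\Theta(\varepsilon^{-1/2})$ | Corollary 1, Lemma 3 |

## 7 Conclusion

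For quadratic expectations on the Euclidean ball and fixed accuracy, dual optimization is polynomially cheaper in the dimension than primal recovery. Away from the thresholds, the optimal work is $d^{k/(k+1)}$ up to a constant, where $k$ is the moment degree required by the task. Neither exact values nor additional rounds lower this exponent. For general smooth convex data the factor $d$ is necessary.

## A Proofs and technical details

### A.1 Proof of Lemma 1

*Proof.* Fix $y\in Y_R$. Put $H=H_0+\sum_iy_iH_i+\mu I$, $b=b_0+\sum_iy_ib_i$, and $\phi(x)=\frac12x^\top Hx+b^\top x$. Use primes for the same objects built from $P'$.

A minimizer $x^\star$ of $\phi$ on the ball satisfies $(H+tI)x^\star=-b$ with $t\ge0$ and $t(1-\|x^\star\|)=0$. Hence $t\le\|b\|$, and $S:=H+tI$ has spectrum in $[0,\Lambda]$.

Let $r=\lfloor(k+3)/2\rfloor$, let $T_r$ be the Chebyshev polynomial, and set

$$\Phi(s)=\frac{\Lambda\big(1-T_r(1-2s/\Lambda)\big)}{2r^2s}.$$

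This polynomial has degree $r-1$, and $\Phi(\Lambda\sin^2\theta)=\sin^2(r\theta)/(r^2\sin^2\theta)$. Thus $\Phi(0)=1$, and on $[0,\Lambda]$ we have $0\le\Phi\le1$ and $s\Phi(s)\le\Lambda/r^2$.

Put $w=\Phi(S)x^\star$ and $x=x^\star-w$. Then $\|x\|\le1$ and

$$\phi(x)-\phi(x^\star)=t\langle x^\star,w\rangle+\tfrac12w^\top Hw\le\langle x^\star,S\Phi(S)x^\star\rangle\le\Lambda/r^2.$$

We have $x=\psi(H)b$, where $\psi(s)=(\Phi(s+t)-1)/(s+t)$ has degree $r-2$, or vanishes if $r=1$. The absolute coefficients of $\psi$ sum to at most $C^r$.

Let $x'=\psi(H')b'$ and $\eta=\|\mathsf m_k(P)-\mathsf m_k(P')\|_\infty$. Both $\|x\|^2$ and $\phi(x)$ are linear combinations of moments of degree at most $2r-3\le k$, with total absolute coefficient at most $C^{k+1}$. Therefore

$$\|x'\|^2\le1+C^{k+1}\eta,\qquad\phi'(x')\le\phi(x)+C^{k+1}\eta.$$

Let $\vartheta=1/\max\{1,\|x'\|\}$, so that $1-\vartheta\le C^{k+1}\eta$. Convexity and $\phi'(0)=0$ give $\phi'(\vartheta x')\le\vartheta\phi'(x')$. Since $|\phi(x)|\le\Lambda$, this is at most $\phi(x)+C^{k+1}\eta$ after enlarging $C$. The constant terms of the two Lagrangians differ by at most $R\eta$. Hence

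$$q_{P'}(y)\le q_P(y)+\Lambda/r^2+C^{k+1}\eta.$$

Use $r\ge(k+2)/2$ and exchange the two programs. ∎

### A.2 Proof of Lemma 2

*Proof.* Choose $K\ge k$ with $8\Lambda/(K+2)^2\le(\varepsilon'-e_k)/2$. Compress a program $P$ to the span of the vectors $H_{i_j}\cdots H_{i_1}b_{i_0}$ with $j\le K$. Pad the result with zeros to dimension $d_K=\sum_{j\le K}(m+1)^{j+1}$. The resulting program $P^\circ$ has the same $\mathsf m_K$, so its losses differ from those of $P$ by at most $(\varepsilon'-e_k)/2$. The set $\mathcal P_{d_K}$ is compact, and moments and losses are continuous on it.

Suppose that the claim fails at vectors $z_s$ with tolerances $\eta_s\to0$. Each $z_s$ is within $\eta_s$ of a moment vector. Along a subsequence, therefore, $z_s\to\mathsf m_k(P)$ for some $P\in\mathcal P_{d_K}$.

Choose $a$ whose loss is at most $e_k$ on all programs with these moments. Failure at $z_s$ gives a program $P_s$ with $\|\mathsf m_k(P_s)-z_s\|_\infty\le\eta_s$ and $\ell(a,P_s)>\varepsilon'$. A limit point of the programs $P_s^\circ$ has moments $\mathsf m_k(P)$ and loss at least $(\varepsilon'+e_k)/2>e_k$. This is a contradiction. ∎

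### A.3 Proof of Lemma 3

*Proof.* We use the classical tridiagonal construction [Nesterov, 2004]. For $s\in\{0,1\}$, let $P^s$ have objective

$$f_0(x)=\frac18\Big[(x_1-h)^2-h^2+\sum_{j<r}(x_{j+1}-x_j)^2+sx_r^2\Big].$$

Set $f_1(x)=\frac12\|x\|^2-\rho$ and $f_i\equiv-\rho$ for $i\ge2$. The only nonzero mixed moments have the form $b_0^\top H_0^jb_0$, and $b_0$ is supported on the first coordinate. The two Hessians differ only in entry $(r,r)$. A closed walk from $1$ that uses this entry has length at least $2r-1$, so the moments agree through degree $2r-2$.

The unconstrained minimizers have coordinates $x_j^0=h$ and $x_j^1=h(1-j/(r+1))$. They satisfy $\|x^0\|^2=rh^2$ and $\|x^1\|^2\le rh^2/3$. Their objective values are $-h^2/8$ and $-h^2/8+h^2/(8(r+1))$.

For the value task, take $rh^2=2\rho$. Both minimizers are feasible, and the optimal values differ by $\rho/(4r(r+1))$. This proves the claim for that task.

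For the multiplier task, take $rh^2=4\rho\le1$. Then $f_1(x^1)\le-\rho/3$, so $\ell(y,P^1)\ge\rho y_1/3$. Every feasible point of $P^0$ has a coordinate at most $h/\sqrt2$. By Cauchy–Schwarz, its objective exceeds $-h^2/8$ by at least

$$\frac{h^2(1-1/\sqrt2)^2}{8r}\ge\frac\rho{24r^2}.$$

Evaluating the Lagrangian at $x^0$ gives $q_{P^0}(y)\le-h^2/8+\rho y_1$. Hence $\ell(y,P^0)+3\ell(y,P^1)\ge\rho/(24r^2)$, as required. ∎

### A.4 Proofs of Lemma 4 and Theorem 1

*Proof of Lemma 4.* For fixed $x$ and $\xi$, the map $u\mapsto\Delta_i(x,u)$ is odd and $M$-Lipschitz on the sphere. Spherical concentration gives $\mathbb E\Delta_i^4\le CM^4/d^2$, as in [Shamir, 2017]. Consequently, for fixed $v$ and $w$,

$$\mathbb E\widehat b_i(u)^4\le\frac C{d^2},\qquad\mathbb E\widehat H_i(v,u)^4\le\frac{C\|v\|^4}{d^2},\qquad\mathbb E\langle w,u\rangle^4\le\frac{3\|w\|^4}{d^2}.\tag{7}$$

Fix one moment (3), and read $\|v_{-1}\|$ as $1$. Since $\mathbb Euu^\top=I/d$, the conditional mean of $v_l$ is $H_{i_l}v_{l-1}$, or $b_{i_0}$ when $l=0$. By (7),

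$$\mathbb E\|v_l\|^2\le(1+Cd/n)\,\mathbb E\|v_{l-1}\|^2.$$

For $l<j$, put $w_l=H_{i_{l+1}}\cdots H_{i_j}b_i$ and $X_l=\langle w_l,v_l\rangle$. Note that $\|w_l\|\le1$. Let $X_{-1}$ be the true moment and $X_j$ the recorded estimate. In the last stage the two probes are independent given their common direction. Hence $X_{-1},X_0,\dots,X_j$ is a martingale.

The conditional variance of its $l$th increment is at most $(d^2/n)\,\mathbb E[\pi^2\langle w_l,u\rangle^2]$ for $l<j$. For $l=j$ it is at most $(d^2/n)\,\mathbb E[\pi^2\widehat b_i(u)^2]$. By Cauchy–Schwarz and (7), both are at most $C\|v_{l-1}\|^2/n$. Thus

$$\mathbb E(X_j-X_{-1})^2\le\frac{C(k+1)}n\Big(1+\frac{Cd}n\Big)^k.$$

There are at most $(k+1)(m+1)^{k+2}$ moments, and each uses at most $6(k+1)n$ calls. Each level estimate has variance at most $\sigma^2/n$. Summing proves the lemma. ∎

*Proof of Theorem 1.* Fix $\varepsilon'\in(e_k,\varepsilon)$ and take $\eta$ from Lemma 2. Run Algorithm 1 with $n=\lceil Kd^{k/(k+1)}\rceil$, where $K\ge1$. Round $\widehat{\mathsf m}$ to a point $z$ of a grid with mesh $\eta/2$, and return $a(z)$. Lemma 4 and Markov's inequality give

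$$\mathbb E\ell(a(z),P)\le\varepsilon'+\frac{8\ell_{\max}C^{k+1}}{K\eta^2}.$$

A sufficiently large $K$, independent of $d$, makes this at most $\varepsilon$. ∎

### A.5 Proof of Lemma 5

*Proof.* Fix the internal randomness of the method. By Gram–Schmidt, choose orthonormal vectors $z_1,z_2,\dots$ such that the $t$th query $x_t$ lies in the span of $z_1,\dots,z_t$. Each $z_t$ is a function of the first $t-1$ answers. The simulation answers $x_t$ with the value of $f$ at the point of $\mathbb R^t$ whose coordinates are $\langle x_t,z_s\rangle$, $s\le t$.

In the real run, define $U_0=I$ and $U_t=U_{t-1}V_t$. Here $V_t$ is orthogonal, fixes $\mathbb R^{t-1}$ pointwise, and is chosen from the past answers so that the $t$th column of $U_t$ is $z_t$. We prove two claims by induction: $f^t:=f\circ U_t$ has the law of $f$, and the first $t$ real answers are those of the simulation applied to $f^t$.

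By the induction hypothesis, $V_t$ is a function of $f^{t-1}|_{\mathbb R^{t-1}}$. Given this restriction, the law of $f^{t-1}$ is invariant under all orthogonal maps that fix $\mathbb R^{t-1}$ pointwise. Hence $f^t=f^{t-1}\circ V_t$ has the same law as $f^{t-1}$, and the same restriction to $\mathbb R^{t-1}$. Finally, $f(x_t)=f^t(U_t^\top x_t)$ is the simulated $t$th answer. ∎

### A.6 Proof of Lemma 6

*Proof.* We have $\mathbb E\|Z^\top Z/d-I\|_F^2=p(p+1)/d$. Standard Gaussian norm bounds [Davidson, Szarek, 2001] give $\|G_i\|\le3\sqrt d$ and $\|g_i\|\le2\sqrt d$ for all $i$, except with probability $Ce^{-cd}$. Assume these bounds and $\|Z^\top Z/d-I\|\le\tau$.

The matrix in parentheses in (5) then has spectrum in $[0,1+7\tau]$, and $\|\widetilde b_i\|\le B$. Thus $\widetilde P^\alpha\in\mathcal P_d$.

The isometry $U=Z(Z^\top Z)^{-1/2}$ satisfies $\|Z/\sqrt d-U\|\le\tau$. It follows that

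$$\|\widetilde H_i-UA_iU^\top\|\le16\tau,\qquad\|\widetilde b_i-U\beta_i^\alpha\|\le10\tau.$$

The program $(UA_iU^\top,U\beta_i^\alpha,c_i)$ has dual function $q_{P^\alpha}$, because directions outside block $\alpha$ contribute only nonnegative quadratic terms. Hence $\|q_{\widetilde P^\alpha}-q_{P^\alpha}\|_\infty\le18(1+R)\tau$. Apply (2). ∎

### A.7 Proof of Lemma 7

*Proof.* In this proof, $Z$ and $g_i$ denote their first $n$ rows, and $G_i$ denotes its leading $n\times n$ block. Put $\lambda=1/(\tau\sqrt d)$, so that $\delta=\lambda\sqrt n$. The restriction is a fixed function of

$$W_i=G_i+\lambda ZA_iZ^\top,\qquad w_i=Z\beta_i^\alpha+\tau Bg_i.$$

The joint law of $Z$ and $W=(W_i)_i$ does not depend on $\alpha$. We compare the conditional laws of $w=(w_i)_i$ given $W$.

**Step 1: the posterior of $Z$.** Given $W$, the density of $Z$ is proportional to

$$\exp\Big(-\frac12\|Z\|_F^2+\frac\lambda2\sum_i\langle Z,W_iZA_i\rangle-\frac{\lambda^2}4\sum_i\|ZA_iZ^\top\|_F^2\Big).$$

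With $E=Z^\top Z-nI$,

$$\|ZA_iZ^\top\|_F^2=2n\langle Z,ZA_i^2\rangle-n^2\operatorname{tr}A_i^2+\operatorname{tr}(A_iEA_iE).$$

The density is therefore proportional to $\exp(-\frac12\langle Z,\mathcal KZ\rangle-V(Z))$, where $\mathcal K=\mathrm{Id}-\mathcal T_1-\mathcal T_2$ and

$$\mathcal T_1Z=\lambda\sum_iW_iZA_i,\qquad\mathcal T_2Z=-\delta^2\sum_iZA_i^2,\qquad V(Z)=\frac{\lambda^2}4\sum_i\operatorname{tr}(A_iEA_iE).$$

Let $\mathcal G$ be the event that $\|W_i\|\le4\sqrt n$ for all $i$. It holds when $\|G_i\|\le3\sqrt n$ for all $i$ and $\|Z\|\le3\sqrt n$, because $9\delta\le1$. Since $p\le n$, we get $\mathbb P(\mathcal G^c)\le Ce^{-cn}$.

Put $\zeta=4(m+1)\delta\le1/4$. On $\mathcal G$, the self-adjoint operators $\mathcal T_1,\mathcal T_2$ satisfy $\|\mathcal T_1\|\le\zeta$ and $\|\mathcal T_2\|\le\zeta^2$. In particular, $\mathcal K\succeq\frac12\mathrm{Id}$.

**Step 2: Gaussian replacement.** We use the Gaussian logarithmic Sobolev inequality [Gross, 1975]. If $\nu_0$ is Gaussian with precision at least $\frac12\mathrm{Id}$, then

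$$\mathrm{KL}(\nu\|\nu_0)\le\mathbb E_\nu\|\nabla\log(d\nu/d\nu_0)\|^2.$$

On $\mathcal G$, apply it to the posterior $\nu$ and to $\nu_0=N(0,\mathcal K^{-1})$. The gradient in question is $-\nabla V=-\lambda^2\sum_iZA_iEA_i$.

Averaging the posterior over $W$ recovers the standard Gaussian law of $Z$. Under that law, $\mathbb E\|Z\|^4\le Cn^2$ and $\mathbb E\|E\|_F^4\le Cp^4n^2$. Hence

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathrm{KL}(\nu\|\nu_0)\big]\le C\lambda^4\,\mathbb E\big[\|Z\|^2\|E\|_F^2\big]\le Cp^2\delta^4.$$

By Pinsker's inequality, replacing $\nu$ by $\nu_0$ on $\mathcal G$ changes the law of $(W,w)$ by at most $Cp\delta^2$ in total variation, for every $\alpha$.

**Step 3: cancellation of low degrees.** After this replacement, given $W\in\mathcal G$, the vector $w$ is centered Gaussian with covariance

$$\Sigma_\alpha=\mathcal B_\alpha\mathcal K^{-1}\mathcal B_\alpha^*+\tau^2B^2I.$$

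Here $\mathcal B_\alpha Z=(Z\beta_i^\alpha)_i$ and $\|\mathcal B_\alpha\|^2\le m+1$.

Give $\mathcal T_1$ degree one and $\mathcal T_2$ degree two, and group the Neumann series by degree: $\mathcal K^{-1}=\sum_{j\ge0}\mathcal S_j$. There are at most $2^j$ products of degree $j$, so $\|\mathcal S_j\|\le(2\zeta)^j$.

Each $\mathcal S_j$ is a sum of maps $Z\mapsto\Gamma ZA_{i_1}\cdots A_{i_j}$, where the matrices $\Gamma$ depend on $W$ but not on $\alpha$. Such a map contributes

$$\big((\beta_{i'}^\alpha)^\top A_{i_1}\cdots A_{i_j}\beta_i^\alpha\big)\,\Gamma$$

to block $(i,i')$ of $\Sigma_\alpha$. The scalar factor is a mixed moment of $P^\alpha$ of degree $j$. All terms with $j<k$ are therefore independent of $\alpha$, and

$$\|\Sigma_\alpha-\Sigma_{\alpha'}\|\le2(m+1)\sum_{j\ge k}(2\zeta)^j\le4(m+1)(2\zeta)^k.$$

**Step 4: comparison of the Gaussian laws.** The total variation distance between $N(0,\Sigma)$ and $N(0,\Sigma')$ is at most $2\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F$. This is trivial if the Frobenius norm exceeds $1/2$. Otherwise it follows from the Gaussian KL formula and Pinsker's inequality.

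Our covariances have size $(m+1)n$ and are at least $\tau^2B^2I$. The distance is thus at most $C\tau^{-2}\sqrt n\,(2\zeta)^k$. Adding $\mathbb P(\mathcal G^c)$ and the two replacement errors gives (6). ∎

### A.8 Proof of Theorem 2

*Proof.* Fix $\varepsilon'\in(\varepsilon,e_{k-1})$. By Definition 3, there is a family of programs with equal $\mathsf m_{k-1}$ for which the compact sets $\{a:\ell(a,P)\le\varepsilon'\}$ have empty intersection. Some finite subfamily $P^1,\dots,P^J$ already has this property. Embed it by (5), with $\tau$ so small that $36(1+R)\tau\le(\varepsilon'-\varepsilon)/2$.

Suppose that a method attains accuracy $\varepsilon$ with $n=\lfloor\kappa d^{k/(k+1)}\rfloor$ calls. Extend it arbitrarily to inputs outside $\mathcal P_d$, keeping the same budget. Let $\mathbb E_\alpha$ denote expectation when the input is $\widetilde P^\alpha$. By Lemma 6, as $d\to\infty$,

$$\mathbb E_\alpha\ell(\widehat a,P^\alpha)\le(\varepsilon+\varepsilon')/2+o(1).$$

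In the same limit, $n\to\infty$ and $\delta\to0$. By Lemmas 5 and 7, the output laws under any two hypotheses differ in total variation by at most $C_{\tau,k}\,\kappa^{(k+1)/2}+o(1)$.

Put $\bar a=\mathbb E_1\widehat a\in\mathcal A$. By convexity, for every $\alpha$,

$$\ell(\bar a,P^\alpha)\le\mathbb E_1\ell(\widehat a,P^\alpha)\le\frac{\varepsilon+\varepsilon'}2+\ell_{\max}C_{\tau,k}\,\kappa^{(k+1)/2}+o(1).$$

For a small fixed $\kappa>0$ and all large $d$, the right-hand side is at most $\varepsilon'$. This contradicts the choice of the subfamily. ∎

### A.9 Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* For the upper bound, take the least $k$ with $8\Lambda/(k+2)^2\le\varepsilon/2$. Run Algorithm 1 with $n=\lceil Kd^{k/(k+1)}\rceil$, where $K\ge1$. Choose a program whose moment vector is nearest to $\widehat{\mathsf m}$; one exists by the compression in A.2. Return an action with zero loss for that program.

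By Lemmas 1 and 4, the expected loss is at most $\varepsilon/2+C^{k+1}/\sqrt K$. Thus $K=4C^{2k+2}/\varepsilon^2$ suffices. Since $k\le C/\sqrt\varepsilon$, the upper bound follows.

For the lower bound, use Lemma 3 with $r=\lfloor\sqrt{\rho/(1536\varepsilon)}\rfloor$. Every action then has loss at least $16\varepsilon$ on one of $P^0,P^1$. Embed this pair with

$$k=2r-1,\qquad p=2r,\qquad\tau=\frac\varepsilon{36(1+R)},\qquad n=\big\lfloor\varepsilon^3d^{k/(k+1)}\big\rfloor.$$

For small $\varepsilon$ and $d\ge\varepsilon^{-8}$, we have $n\ge\lfloor1/\varepsilon\rfloor\ge p$ and $\delta^2\le C\varepsilon d^{-1/(k+1)}$. Hence $p\delta^2\le C\sqrt\varepsilon$, and the square of the last term in (6) is at most $C\varepsilon^{-1}(C\varepsilon)^k$. The bound (6) is therefore at most $1/4$. The exceptional probability in Lemma 6 is at most $1/8$.

Suppose that $n$ calls suffice. Outside the exceptional event, the losses on $\widetilde P^\alpha$ and $P^\alpha$ differ by at most $\varepsilon$. Markov's inequality gives

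$$\mathbb P_\alpha\{\ell(\widehat a,P^\alpha)\ge16\varepsilon\}\le\tfrac18+\tfrac18,\qquad\alpha=0,1.$$

These two events cover $\mathcal A$. By Lemma 5 we obtain $1\le\frac14+\frac14+\frac14$, a contradiction. Thus $Q_{\rm vec}\ge\varepsilon^3d^{1-1/(2r)}$.

For the last assertion, take $\varepsilon=1/\log^2d$ and use monotonicity in $\varepsilon$. ∎

*Proof of Corollary 3.* Since $B\le\mu$, the unconstrained inner minimizer at $y=0$ lies in the ball. Therefore

$$q_P(0)=-\tfrac12b_0^\top(H_0+\mu I)^{-1}b_0.$$

Let $E_k$ be the error of best uniform approximation of $1/(s+\mu)$ on $[0,1]$ by polynomials of degree $k$. Substituting the best polynomial and clipping the result to $\mathcal A$ gives $e_k\le B^2E_k/2$.

The alternation theorem provides two finitely supported probability measures on $[0,1]$ with equal moments through degree $k$ whose integrals of $1/(s+\mu)$ differ by $2E_k$. Realize each by a diagonal $H_0$, with the squared coordinates of $b_0$ equal to $B^2$ times the weights. Take all constraints equal to $-\rho$. The two values of $q_P(0)$ differ by $B^2E_k$, so $e_k=B^2E_k/2$.

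Chebyshev's formula [Achieser, 1956] states that, for $z>1$, the best degree-$k$ error for $1/(t-z)$ on $[-1,1]$ is $(z-\sqrt{z^2-1})^k/(z^2-1)$. An affine change of variable with $z=1+2\mu$ gives

$$E_k=\frac{(\sqrt{1+\mu}-\sqrt\mu)^{2k}}{2\mu(1+\mu)}.\qquad∎$$

### A.10 Proofs of Propositions 1 and 2

Let $u$ be uniform on the unit sphere, and let $\Pi_n$ be the projection onto $\mathbb R^n$. Then $\mathbb E\|\Pi_nu\|^2=n/d$.

*Proof of Proposition 1.* Take $f_0(x)=-\langle u,x\rangle$, and suppose that the method makes $n<d$ calls. Treat its output $\widehat x$ as one more query. Lemma 5 gives

$$1-\varepsilon\le\mathbb E\langle u,\widehat x\rangle\le\mathbb E\|\Pi_{n+1}u\|\le\sqrt{(n+1)/d}.\qquad∎$$

*Proof of Proposition 2.* Let $h=\sqrt{2\rho}$. For $s\in\{0,1\}$ and $0<\theta\le1$, define

$$f_0^s(x)=\theta\Big(-\frac h4\langle u,x\rangle+\frac s2\Big[\langle u,x\rangle-\frac h4\Big]_+^2\Big).\tag{8}$$

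The optimal values are $-\theta h^2/4$ for $s=0$ and $-3\theta h^2/32$ for $s=1$. Evaluate the two Lagrangians at $\sqrt2hu$ and $hu/2$, respectively. This bounds the multiplier losses by

$$\ell_0(y)\ge\frac{(\sqrt2-1)\theta h^2}4-\frac{h^2y_1}2,\qquad\ell_1(y)\ge\frac{3h^2y_1}8.$$

The combination $3\ell_0+4\ell_1$ eliminates $y_1$. For both tasks, every action therefore satisfies

$$\max\{\ell_0,\ell_1\}\ge\theta\rho/12.\tag{9}$$

These losses do not depend on $u$.

(i) Take $\theta=1$. The two objectives agree on the admissible part of $\mathbb R^n$ unless $\|\Pi_nu\|>h/(4D)$. For $n\le\rho d/(16D^2)$, this event has probability at most $1/2$. By Lemma 5 and (9), the two expected losses sum to at least $\rho/24>2\varepsilon$.

(ii) Take $\theta=100\varepsilon/\rho$. Draw $w\sim N(0,I/d)$, put $u=w/\|w\|$, and replace $u$ by $w$ in the linear term of (8). Except with probability $Ce^{-cd}$, we have $|\|w\|-1|\le\rho/100$. On that event, (9) holds for the modified objectives with $\theta\rho/24$ on the right.

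Consider the run with $s=0$ and $T$ paired queries. Query $t$ reveals at most the projection of $\xi_t-(\theta h/4)w$ onto a plane chosen from the past. Let $\Pi^{(t)}$ be the projection onto this plane. Given these observations through time $t$, the vector $w$ is Gaussian with some mean $\widehat w_t$ and covariance

$$\frac1d\Big(I+\frac{\theta^2h^2}{16}\sum_{j\le t}\Pi^{(j)}\Big)^{-1}.$$

Taking traces gives $\mathbb E\|\widehat w_T\|^2\le T\theta^2h^2/(8d)$. By Doob's inequality,

$$\mathbb P\Big\{\max_t\|\widehat w_t\|>\frac h{16D}\Big\}\le\frac{32D^2T\theta^2}d.$$

For either point $x$ of query $t$, the variable $\langle w-\widehat w_{t-1},x\rangle$ is conditionally centered Gaussian with variance at most $D^2/d$. The probability that any of these variables exceeds $h/16$ is at most $2T\exp(-h^2d/(512D^2))$.

Now let $T\le cd/\varepsilon^2$ and $d\ge C\log(1/\varepsilon)$. With probability at least $1/2$, the norm event holds and all query points satisfy $\langle w,x\rangle\le h/8$, hence $\langle u,x\rangle\le h/4$.

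Couple the runs for $s=0$ and $s=1$ through the same $w$, noise, and internal randomness. On this event they receive the same answers and return the same action. Their expected losses, restricted to the norm event, sum to at least $\theta\rho/48>2\varepsilon$. This contradicts accuracy $\varepsilon$. ∎

## B Open questions and scope boundaries

1. Corollary 1 does not decide the exponent when $\varepsilon$ equals a threshold.
2. The exact exponents concern fixed $m$ and $\varepsilon$. The two bounds in Corollary 2 do not match as joint functions of $d$ and $\varepsilon$.
3. Only oracle calls and rounds are counted. No efficiency is claimed for the rule that converts estimated moments into an action.
4. Both theorems use the symmetry of the Euclidean ball. Other domains, and polynomial data of higher degree, are not covered.
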